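\documentclass[12pt,oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\tr}{\widetilde{\rho}}

\begin{document}

\title{the bercovici--pata limit theorem without infinitesimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the classical and free convolutions of the rows of an arbitrary
triangular array. The two sequences are tight simultaneously, and we
determine their limit points. Our main result is that infinitesimality is
necessary in the Bercovici--Pata limit theorem when at least one tail of the
L\'evy measure is $o(r^{-3/2})$: in this case the two sequences can converge
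to corresponding infinitely divisible laws only if the array is infinitesimal
up to translations of its entries. The tail condition cannot be weakened to
$O(r^{-3/2})$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $\R$. The sum of two random
variables with these laws has law $\mu*\nu$ when the variables are
independent, and law $\mu\boxplus\nu$ when they are free. To a triangular
array $\{\mu_{nk}:n\geq1,\,1\leq k\leq k_n\}$ of probability measures and a
real sequence $\{c_n\}$ we attach the row convolutions
\[
\mu_n=\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n},\qquad
\nu_n=\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_n}\boxplus\delta_{c_n}.
\]
The array is \emph{infinitesimal} when
$\max_k\mu_{nk}(\{|x|\geq\varepsilon\})\to0$ for each $\varepsilon>0$. For
such arrays, the work of Hin\v{c}in and Gnedenko \cite{GK} identifies the
limits of $\mu_n$ as the infinitely divisible laws $\nu_*^{\gamma,\sigma}$
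and gives criteria for convergence. Here $\gamma$ is a real number and
$\sigma$ is a finite measure whose tails are asymptotic to those of the
L\'evy measure. A theory of $\mu_n$ without infinitesimality was developed
later, chiefly by Zolotarev \cite{Zol}.

The freely infinitely divisible laws $\nu_\boxplus^{\gamma,\sigma}$ carry the
same parameters \cite{BV}. Bercovici and Pata \cite{BP} discovered that, for
infinitesimal arrays with identically distributed rows,
\begin{equation}\label{eq:BP}
\nu_n\to\nu_\boxplus^{\gamma,\sigma}\quad\text{if and only if}\quad
\mu_n\to\nu_*^{\gamma,\sigma}.
\end{equation}
Chistyakov and G\"otze \cite{CG} proved \eqref{eq:BP} for all infinitesimal
arrays, and Bercovici and Wang \cite[Theorem 3.3]{BW} found a proof that
avoids subordination. Subsequent work passes from weak convergence to local
convergence of densities \cite{BHWZ}, or treats infinitesimal arrays for other
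convolutions, as in \cite{HHW}. For summands which are not small, the closest
results known to us are the three series theorem of Bercovici \cite{Ber} and
the compactness theorem of Williams \cite{Wil}.

We will remove the hypothesis of infinitesimality, and show that it is often
a consequence of the two limit relations in \eqref{eq:BP}. There are three
results.

First, for every array, $\{\nu_n\}$ is tight exactly when $\{\mu_n\}$ is.
Suppose further that the non-negligible entries, once centered, converge to
measures $\rho_1,\rho_2,\dots$; for tight arrays this can be arranged by
permuting the rows and passing to a subsequence. Then convergence of $\nu_n$
implies convergence of $\mu_n$, and the converse holds if no Fourier transform
$\widehat\rho_k$ vanishes on an interval. Both limits are given by explicit
formulas (Theorem \ref{thm:general}). The equivalence \eqref{eq:BP} is the
case in which every $\rho_k$ is $\delta_0$.

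Second, and this is the main result (Theorem \ref{thm:main}), assume that
\begin{equation}\label{eq:tail}
\sigma((-\infty,-r))=o(r^{-3/2})\quad\text{or}\quad
\sigma((r,\infty))=o(r^{-3/2})\qquad(r\to\infty).
\end{equation}
Then, for an arbitrary array, any two of the following imply the third:
$\nu_n\to\nu_\boxplus^{\gamma,\sigma}$; $\mu_n\to\nu_*^{\gamma,\sigma}$; the
array is infinitesimal up to translations of its entries. Condition
\eqref{eq:tail} covers all limits with a finite moment of order $3/2$, and all
limits with jumps of one sign only. When $\sigma\neq0$, one limit relation
alone cannot force infinitesimality, since a row may consist of the limit law
itself.

Third, the exponent is sharp. If $\sigma$ dominates a positive multiple of
$(1+|x|)^{-5/2}\,dx$, then both limit relations hold for some array whose
first column is a fixed nondegenerate measure (Theorem \ref{thm:sharp}). This
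applies, for instance, to the symmetric $3/2$-stable law.

Our starting point is the comparison of $\phi_\mu$ with $z^2G_\mu-z$ used in
\cite{BP,BW}, together with the observation from \cite{CG,BW} that centering
balances the real and imaginary parts of the latter function. We carry this
expansion one order further and compare it with the classical one, by means of
a Laplace transform formula of Barndorff-Nielsen and Thorbj\o rnsen \cite{BT}.
The discrepancy is a quadratic form with a positivity property. That property
is a second order relative of Hein\"avaara's inequality
$\int f\,d(\mu*\nu)\geq\int f\,d(\mu\boxplus\nu)$, valid for $f^{(4)}\geq0$
and compactly supported measures \cite{Hei}; we do not use that inequality.

Section 2 collects the required facts about transforms. Section 3 treats
arbitrary arrays, the main result is proved in Section 4, and Section 5
contains the construction which shows its sharpness.

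\section{Preliminaries}

We write $\mathcal{M}$ for the set of Borel probability measures on $\R$. The
letters $C$ and $c$ denote positive constants which may change from line to
line. They are absolute in Sections 2 and 5, and may depend on the array in
Sections 3 and 4.

For $\mu\in\mathcal{M}$ and $z\in\mathbb{C}^+$, let
$G_\mu(z)=\int(z-x)^{-1}d\mu(x)$ and $F_\mu=1/G_\mu$. The function $F_\mu$ has
an inverse, asymptotic to $z$, on truncated cones
$\{x+iy:|x|<\alpha y,\ y>\beta\}$. The Voiculescu transform
$\phi_\mu(z)=F_\mu^{-1}(z)-z$ determines $\mu$, and
$\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$. We need the following facts from
\cite{BV}. The first is the compactness form of the continuity theorem
\cite[Proposition 3.6]{CG}.

\begin{thm}\label{thm:cont}
Let $\lambda_n,\lambda,\rho,\rho'\in\mathcal{M}$.
\begin{enumerate}
\item The sequence $\{\lambda_n\}$ is tight if and only if the functions
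$\phi_{\lambda_n}$ are defined on a common truncated cone and
$\phi_{\lambda_n}(iy)=o(y)$ uniformly in $n$ as $y\to\infty$.
\item If $\lambda_n\to\lambda$ weakly, then
$\phi_{\lambda_n}\to\phi_\lambda$ on some truncated cone.
\item The L\'evy distance between $\lambda\boxplus\rho$ and
$\lambda\boxplus\rho'$ is at most that between $\rho$ and $\rho'$.
\end{enumerate}
\end{thm}

The next result is due to Williams \cite[Section 3]{Wil}. Its last assertion
is classical.

\begin{thm}\label{thm:factors}
If $\{\lambda_n\}$ is tight and $\lambda_n=\rho_{nk}\boxplus\rho'_{nk}$ for
all $n,k$, then suitable translates of the measures $\rho_{nk}$ form a tight
family. The same holds with $*$ in place of $\boxplus$.
\end{thm}

We use the sign convention $\widehat\mu(t)=\int e^{-itx}d\mu(x)$. The law
$\nu_*^{\gamma,\sigma}$ has Fourier transform $\exp\psi^{\gamma,\sigma}$, and
$\nu_\boxplus^{\gamma,\sigma}$ has Voiculescu transform
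$\phi^{\gamma,\sigma}$, where
\begin{align*}
\psi^{\gamma,\sigma}(t)&=-i\gamma t+\int\Big(e^{-itx}-1+\frac{itx}{1+x^2}\Big)
\frac{1+x^2}{x^2}\,d\sigma(x),\\
\phi^{\gamma,\sigma}(z)&=\gamma+\int\frac{1+xz}{z-x}\,d\sigma(x).
\end{align*}
Either function determines $(\gamma,\sigma)$, and
$|\psi^{\gamma,\sigma}(t)|=O(1+t^2)$. Convergence of pairs
$(\gamma_n,\sigma_n)$ refers to weak convergence of $\sigma_n$. A sequence of
pairs is relatively compact if and only if $\{\nu_*^{\gamma_n,\sigma_n}\}$ is
tight \cite{GK}. It is also relatively compact if and only if
$\phi^{\gamma_n,\sigma_n}(iy)=o(y)$ uniformly in $n$; see the proof of
\cite[Theorem 3.3]{BW}.

For a function $h$ on $[0,\infty)$ and for $\mu\in\mathcal{M}$, put
\[
\Lap h(z)=-iz\int_0^\infty e^{izt}h(t)\,dt,\qquad
m_\mu(z)=zG_\mu(z)-1=\int\frac{x}{z-x}\,d\mu(x).
\]
Since $\Lap(e^{-itx})=z/(z-x)$ and $\Lap(t)=i/z$, we have
\begin{equation}\label{eq:laplace}
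\Lap(\widehat\mu-1)=m_\mu,\qquad
z\,\Lap\psi^{\gamma,\sigma}(z)=\phi^{\gamma,\sigma}(z).
\end{equation}
The second identity is the formula of \cite{BT}.

For $r>0$ define
\[
\tau_r(x)=\frac{x^2}{r^2+x^2},\qquad T_\mu(r)=\int\tau_r\,d\mu,\qquad
\eta_\mu(r)=|m_\mu(ir)|.
\]
Then
$m_\mu(ir)=-T_\mu(r)-i\int rx(r^2+x^2)^{-1}d\mu$, and
$T_\mu(r)\leq\eta_\mu(r)\leq T_\mu(r)^{1/2}$.
Following Doob \cite{Doob}, let $a_r(\mu)$ be the unique solution $a$ of
\[
\int\arctan\frac{x-a}{r}\,d\mu(x)=0.
\]
It depends continuously on $\mu$, and is therefore bounded on tight families.
Set $\mu^{[r]}=\mu*\delta_{-a_r(\mu)}$ and $d_r(\mu)=T_{\mu^{[r]}}(r)$. Note
that $d_r$ is invariant under translations. We call $\mu$ \emph{centered} if
$a_1(\mu)=0$.

\begin{lem}\label{lem:basic}
Let $\mu\in\mathcal{M}$ and $r>0$.
\begin{enumerate}
\item $|\widehat\mu(t)-1|\leq C(1+r^2t^2)\eta_\mu(r)$ for $t\in\R$, and
$|m_\mu(z)|\leq C\eta_\mu(r)$ when $|z|\geq r/2$ and $\Im z\geq|z|/9$.
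\item $\eta_{\mu^{[r]}}(r)\leq Cd_r(\mu)$ and $d_r(\mu)\leq CT_\mu(r)$.
\item If $\eta_\mu(r)\leq c$, then $|a_r(\mu)|\leq Cr\eta_\mu(r)$.
\end{enumerate}
\end{lem}

\begin{proof}
By scaling, assume $r=1$, and write $T=T_\mu(1)$, $\eta=\eta_\mu(1)$. The
first inequality in (1) follows from
$|e^{-itx}-1+itx/(1+x^2)|\leq C(1+t^2)\tau_1(x)$, and it gives the second by
\eqref{eq:laplace}. The first inequality in (2) follows from
$|\arctan x-x/(1+x^2)|\leq C\tau_1(x)$. The same bound shows that
$h(a)=\int\arctan(x-a)\,d\mu(x)$ satisfies $|h(0)|\leq C\eta$. Since
$-h'(a)\geq(1-T)/3$ for $|a|\leq1$, we obtain (3). If $\eta\leq c$, then
$d_1(\mu)\leq2T+2a_1(\mu)^2\leq CT$. If $\eta>c$, then $T>c^2$ and the second
inequality in (2) is trivial.
\end{proof}

\begin{lem}\label{lem:inv}
Let $z\neq0$ and $0<\kappa\leq1/4$. Suppose that $m$ is analytic on the disk
$|w-z|<2\kappa|z|$, and that $|m|\leq\eta\leq\kappa/4$ there. Then the
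equation $w=z(1+m(w))$ has exactly one solution $w$ in this disk. The number
$m^\sharp(z)=m(w)$ satisfies
\[
|m^\sharp(z)-m(z)|\leq\eta^2/\kappa,\qquad
|m^\sharp(z)-m(z)-zm(z)m'(z)|\leq C\eta^3/\kappa^2 .
\]
\end{lem}

\begin{proof}
Any solution satisfies $|w-z|\leq\eta|z|$. On the disk $|w-z|\leq\kappa|z|$ we
have $|m'|\leq\eta/(\kappa|z|)$ and $|m''|\leq2\eta/(\kappa|z|)^2$, so
$w\mapsto z(1+m(w))$ is a contraction of this disk. Taylor's formula at $z$,
with $w-z=zm(w)$, yields both estimates.
\end{proof}

By the implicit function theorem, $m^\sharp$ is analytic in $z$. When
$m=m_\mu$ the equation reads $F_\mu(w)=z$, so that
$\phi_\mu(z)=zm_\mu^\sharp(z)$. Taking $\kappa=1/16$, we obtain a second order
version of \cite[Proposition 2.3]{BW} on the set
\[
\Delta_r=\{z:|z|\geq r,\ \Im z\geq|z|/4\}.
\]

\begin{prop}\label{prop:exp}
If $\eta=\eta_\mu(r)\leq c$, then $\phi_\mu$ is defined on $\Delta_r$, and
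there
\[
|\phi_\mu/z-m_\mu|\leq C\eta^2,\qquad
|\phi_\mu/z-m_\mu-zm_\mu m_\mu'|\leq C\eta^3 .
\]
\end{prop}

\section{Arbitrary Arrays}

Fix an array $\{\mu_{nk}\}\subset\mathcal{M}$ and real numbers $c_n$, and put
$\mu_{nk}=\delta_0$ for $k>k_n$. Let $a_{nk}=a_1(\mu_{nk})$,
$\mb_{nk}=\mu_{nk}^{[1]}$, $d_{nk}=d_1(\mu_{nk})$, and
\[
d\sigma_n(x)=\sum_k\frac{x^2}{1+x^2}\,d\mb_{nk}(x),\qquad
\gamma_n=c_n+\sum_k\Big[a_{nk}+\int\frac{x}{1+x^2}\,d\mb_{nk}(x)\Big].
\]
These are the quantities of \cite{BW}, with $a_{nk}$ in place of the truncated
means. By Lemma \ref{lem:basic}(2), the array is infinitesimal up to
translations of its entries if and only if $\max_kd_{nk}\to0$, that is, if and
only if $\{\mb_{nk}\}$ is infinitesimal.

For $\rho\in\mathcal{M}$, define
\[
e_\rho(t)=\widehat\rho(t)\exp(1-\widehat\rho(t)),\qquad
E_\rho(z)=\phi_\rho(z)-zm_\rho(z).
\]
Since
$\psi^{\gamma_n,\sigma_n}(t)=-it(c_n+\sum_ka_{nk})+\sum_k(\widehat{\mb}_{nk}(t)-1)$,
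formula \eqref{eq:laplace} gives
\begin{equation}\label{eq:rows}
\widehat\mu_n=\exp(\psi^{\gamma_n,\sigma_n})\prod_ke_{\mb_{nk}},\qquad
\phi_{\nu_n}=\phi^{\gamma_n,\sigma_n}+\sum_kE_{\mb_{nk}}.
\end{equation}
If $\rho$ is centered and $r\geq1$, then Lemma \ref{lem:basic} shows that
\begin{equation}\label{eq:centered}
|\widehat\rho(t)-1|\leq C(1+t^2)d_1(\rho),\qquad\eta_\rho(r)\leq Cd_1(\rho).
\end{equation}
Moreover,
\begin{equation}\label{eq:quad}
|e_\rho(t)-1|\leq C|\widehat\rho(t)-1|^2,\qquad
|E_\rho(z)|\leq C|z|\eta_\rho(r)^2,
\end{equation}
where the second bound holds for $z\in\Delta_r$ as soon as
$\eta_\rho(r)\leq c$.

\begin{prop}\label{prop:tight}
For an arbitrary array, the following are equivalent: $\{\nu_n\}$ is tight;
$\{\mu_n\}$ is tight; $\{(\gamma_n,\sigma_n)\}$ is relatively compact. Each of
these conditions implies that
\begin{equation}\label{eq:star}
\{\mb_{nk}\}_{n,k}\text{ is tight}\quad\text{and}\quad
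M=\sup_n\sum_kd_{nk}<\infty.
\end{equation}
\end{prop}

\begin{proof}
The third condition clearly implies \eqref{eq:star}. Under either of the first
two, $\{\mb_{nk}\}$ is tight by Theorem \ref{thm:factors}. For $r\geq1$ we
have $d_1(\mu)\leq CT_{\mu^{[r]}}(1)\leq Cr^2d_r(\mu)$. It therefore suffices
to bound $\sum_kd_r(\mu_{nk})$ for one $r\geq1$.

Assume that $\{\nu_n\}$ is tight. The numbers
$d_r(\mu_{nk})\leq CT_{\mb_{nk}}(r)$ tend to zero uniformly as $r\to\infty$.
Proposition \ref{prop:exp}, applied to $\mu_{nk}^{[r]}$ for a large $r$, gives
$-\Im\phi_{\mu_{nk}}(ir)\geq rd_r(\mu_{nk})/2$. Thus
$\sum_kd_r(\mu_{nk})\leq2|\phi_{\nu_n}(ir)|/r$, which is bounded in $n$.

Assume instead that $\{\mu_n\}$ is tight, and choose $r\geq1$ so that
$|\widehat\mu_n|\geq1/2$ on $[0,1/r]$ for all $n$. Translation invariance and
Lemma \ref{lem:basic}(2) give
\[
d_r(\mu)\leq C\iint\tau_r(x-s)\,d\mu(x)\,d\mu(s)
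\leq Cr\int_0^{1/r}(1-|\widehat\mu(t)|^2)\,dt.
\]
The required bound follows, because
$\sum_k(1-|\widehat\mu_{nk}|^2)\leq-\log|\widehat\mu_n|^2\leq\log4$ on
$[0,1/r]$.

We may now assume \eqref{eq:star}. By \eqref{eq:centered} and \eqref{eq:quad},
\begin{align*}
\sum_k|e_{\mb_{nk}}(t)-1|&\leq CM(1+t^2)\sup_k|\widehat{\mb}_{nk}(t)-1|,\\
\sum_k|E_{\mb_{nk}}(iy)|&\leq CMy\sup_k\eta_{\mb_{nk}}(y)
\end{align*}
for large $y$. Hence, uniformly in $n$, the product in \eqref{eq:rows} tends
to $1$ as $t\to0$, and the sum is $o(y)$ at $z=iy$. So $\{\mu_n\}$ is tight
exactly when $\{\nu_*^{\gamma_n,\sigma_n}\}$ is, and $\{\nu_n\}$ is tight
exactly when $\phi^{\gamma_n,\sigma_n}(iy)=o(y)$ uniformly in $n$. Both
conditions mean that $\{(\gamma_n,\sigma_n)\}$ is relatively compact.
\end{proof}

We say that the array has \emph{profile} $\{\rho_k\}_{k\geq1}$ if
\[
\mb_{nk}\to\rho_k\text{ weakly for each }k,\qquad
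\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{k>K}d_{nk}=0.
\]
The measures $\rho_k$ are then centered. Suppose that \eqref{eq:star} holds,
and order each row by decreasing $d_{nk}$. Then $d_{nk}\leq M/k$, so every
subsequence of rows contains a further subsequence with a profile. The
following theorem therefore describes all limit points of $\mu_n$ and of
$\nu_n$.

\begin{thm}\label{thm:general}
For an array with profile $\{\rho_k\}$, consider the statements:
\begin{enumerate}
\item $\nu_n$ converges weakly to some $\nu\in\mathcal{M}$;
\item $\mu_n$ converges weakly to some $\mu\in\mathcal{M}$;
\item $(\gamma_n,\sigma_n)$ converges to some pair $(\gamma,\sigma)$.
\end{enumerate}
Statements (1) and (3) are equivalent, and they imply (2). If no
$\widehat\rho_k$ vanishes on an interval, all three are equivalent. When (3)
holds, the family $\{\rho_k\}$ is tight, $\sum_kd_1(\rho_k)<\infty$, and
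\begin{equation}\label{eq:limits}
\widehat\mu=\exp(\psi^{\gamma,\sigma})\prod_{k=1}^\infty e_{\rho_k},\qquad
\phi_\nu=\phi^{\gamma,\sigma}+\sum_{k=1}^\infty E_{\rho_k},
\end{equation}
on $\R$ and on some $\Delta_r$, respectively.
\end{thm}

\begin{proof}
Assume (3). By Proposition \ref{prop:tight}, the sequences $\{\mu_n\}$ and
$\{\nu_n\}$ are tight and \eqref{eq:star} holds. Hence $\{\rho_k\}$ is tight
and $\sum_kd_1(\rho_k)\leq M$. Fix $r\geq1$ so that all $\eta_{\mb_{nk}}(r)$
are small. For each $k$ we have $e_{\mb_{nk}}\to e_{\rho_k}$, and the
uniqueness in Lemma \ref{lem:inv} shows that $E_{\mb_{nk}}\to E_{\rho_k}$ on
$\Delta_r$. By \eqref{eq:centered} and \eqref{eq:quad},
\[
\sum_{k>K}\Big(\frac{|e_{\mb_{nk}}(t)-1|}{(1+t^2)^2}
+\frac{|E_{\mb_{nk}}(z)|}{|z|}\Big)
\leq C\sum_{k>K}d_{nk}^2\leq CM\sup_{k>K}d_{nk}.
\]
We can thus pass to the limit in \eqref{eq:rows}. All cluster points of
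$\mu_n$ and $\nu_n$ satisfy \eqref{eq:limits}, which proves (1) and (2).

Conversely, assume (1) or (2). Then $\{(\gamma_n,\sigma_n)\}$ is relatively
compact, and each of its cluster points satisfies the corresponding formula in
\eqref{eq:limits}. Under (1), this formula determines $\phi^{\gamma,\sigma}$.
Under (2), it determines $\exp\psi^{\gamma,\sigma}$ wherever the product is
nonzero. The product converges absolutely, so it vanishes only at zeros of the
functions $\widehat\rho_k$. If none of these vanishes on an interval, the
product is nonzero on a dense set by Baire's theorem. In both cases the
cluster point is unique, and (3) follows.
\end{proof}

The condition on $\widehat\rho_k$ cannot be omitted. Suppose that
$\widehat\rho=0$ on an interval $I\subset(0,\infty)$. Take a small, nonzero,
real, even function $h\in C_c^\infty(I\cup(-I))$. Its inverse Fourier transform
has integral zero and is bounded in modulus by the Cauchy L\'evy density
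$1/(\pi x^2)$. Hence $e^{-|t|}$ and $e^{-|t|+h(t)}$ belong to two different
infinitely divisible laws. Let the $n$th row consist of $\rho$ and $n$ copies
of the $n$th convolution root of one of these laws, chosen according to the
parity of $n$, and let $c_n=0$. Then $\mu_n$ is constant, while $\nu_n$ has
two cluster points by \eqref{eq:BP}.

\section{Proof of the Main Result}

For functions $f,g$ on $[0,\infty)$, define the symmetric bilinear form
\[
Q(f,g)=\Lap(fg)+z\,(\Lap f\cdot\Lap g)',
\]
and write $Q_\rho=Q(\widehat\rho-1,\widehat\rho-1)$ for $\rho\in\mathcal{M}$.
Set also
\[
K(s,x;z)=\frac{s^2x^2}{(z-s)^2(z-x)^2}\Big(1+\frac{z}{z-s-x}\Big),
\qquad s,x\in\R .
\]

\begin{lem}\label{lem:kernel}
We have $Q_\rho(z)=\iint K(s,x;z)\,d\rho(s)\,d\rho(x)$. The kernel has the
following properties.
\begin{enumerate}
\item If $z\in\Delta_r$ and $|z|=r$, then $|K(s,x;z)|\leq C\tau_r(s)\tau_r(x)$.
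\item There is $\varepsilon>0$ such that
$\Re K(s,x;re^{11\pi i/12})\geq c\tau_r(s)\tau_r(x)$ whenever
$s,x\geq-\varepsilon r$.
\item For $R>0$, the integral
\[
W_R(s,x)=\int_R^\infty(y-R)^3\,\Re K(s,x;iy)\,\frac{dy}{y}
\]
is nonnegative, and $W_R(s,x)\geq s^2x^2/(10R)$ when $|s|,|x|\leq R$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $p=s/(z-s)$, $q=x/(z-x)$ and $A=1+z/(z-s-x)$. Direct calculation gives
\[
\Lap\big((e^{-its}-1)(e^{-itx}-1)\big)=pqA,\qquad
z(pq)'=-pq(2+p+q)=-pq(1-pq)A.
\]
The sum of these expressions is $p^2q^2A=K$, which proves the first assertion.
Property (1) is immediate.

For (2), take $r=1$ and $w=-z=e^{-i\pi/12}$. Then
\[
K=\frac{s^2x^2}{(w+s)^2(w+x)^2}\Big(1+\frac{w}{w+s+x}\Big).
\]
Given $\varepsilon'>0$, choose $\varepsilon$ so that
$\arg(w+v)\in[-\pi/12-\varepsilon',0]$ for all $v\geq-2\varepsilon$. If
$\varepsilon'$ is small, the last factor has modulus at least one and argument
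in $[-\pi/12,\varepsilon']$. Thus $|K|\geq\tau_1(s)\tau_1(x)/4$ and
$|\arg K|\leq\pi/3+5\varepsilon'<\pi/2$.

For (3), note that
\[
\frac{K}{z}=\frac{s^2x^2}{z(z-s)^2(z-x)^2}
+\frac{s^2x^2}{(z-s-x)(z-s)^2(z-x)^2}.
\]
By the Hermite--Genocchi formula, $\prod_{j=1}^5(z-x_j)^{-1}$ is the average
of $(z-\sum_jv_jx_j)^{-5}$ over the simplex $v_j\geq0$, $\sum_jv_j=1$. Hence
there is a probability measure $\beta$, supported where $|\xi|\leq|s|+|x|$,
such that
\[
\frac{K(s,x;iy)}{y}=2s^2x^2\int\frac{d\beta(\xi)}{(y+i\xi)^5}.
\]
Since $\int_R^\infty(y-R)^3(y+i\xi)^{-5}dy=1/(4(R+i\xi))$, we get
\[
W_R(s,x)=\frac{s^2x^2}{2}\int\frac{R}{R^2+\xi^2}\,d\beta(\xi),
\]
and (3) follows.
\end{proof}

In the next three lemmas, $\{\rho_k\}$ is a tight sequence of centered
measures such that the numbers $d_k=d_1(\rho_k)$ are summable. We assume that
there is a continuous function $\Psi$, with $\Psi(0)=0$ and
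$|\Psi(t)|\leq C(1+t^2)$, such that
\begin{equation}\label{eq:both}
\exp\Psi=\prod_ke_{\rho_k}\ \text{ on }[0,\infty),\qquad
z\Lap\Psi=\sum_kE_{\rho_k}\ \text{ on some }\Delta_{r_0}.
\end{equation}
The constants may depend on these data, and $\|\cdot\|$ denotes the $\ell^2$
norm in the index $k$.

\begin{lem}\label{lem:identity}
Let $r$ be sufficiently large, and let $\tr_k=\rho_k*\delta_{-u_k}$, where
$|u_k|\leq r$ and $\|u\|<\infty$. Suppose that the numbers
$\eta_k=\eta_{\tr_k}(r)$ satisfy $\|\eta\|\leq c$. Then
\[
\Big|\sum_kQ_{\tr_k}(z)\Big|\leq C\|\eta\|^3+Ce^{-cr}(1+\|u\|^2),
\qquad z\in\Delta_r,\ |z|=r.
\]
\end{lem}

\begin{proof}
Let $g_k=\widehat\rho_k$, and let $\widetilde g_k=e^{iu_kt}g_k$ be the Fourier
transform of $\tr_k$. Define
\[
P_k=\widetilde g_k-g_k-iu_kt-\tfrac12(\widetilde g_k-1)^2 .
\]
The first three terms add up to
$(g_k-1)(e^{iu_kt}-1)+(e^{iu_kt}-1-iu_kt)$. So \eqref{eq:centered} gives
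$|P_k(t)|\leq C(1+t^4)(d_k^2+u_k^2)$, and hence
\begin{equation}\label{eq:far}
\Big|\Psi-\sum_kP_k\Big|\leq C(1+t^4)(1+\|u\|^2),\qquad t\geq0.
\end{equation}

By tightness, there is $t_0>0$ such that $|g_k-1|\leq1/2$ on $[0,t_0]$ for all
$k$. On this interval $\Psi=\sum_k(\log g_k-g_k+1)$, and
\[
\log g_k-g_k+1-P_k=(\log g_k+iu_kt)-(\widetilde g_k-1)
+\tfrac12(\widetilde g_k-1)^2 .
\]
Here $\log g_k+iu_kt$ is the continuous logarithm of $\widetilde g_k$ which
vanishes at zero. Lemma \ref{lem:basic} gives
$|\widetilde g_k-1|\leq b_k(t):=C\eta_k(1+r^2t^2)$. On the initial interval
where $b_k\leq1/2$, the last display is at most $b_k^3$ in modulus. On the
rest of $[0,t_0]$ it is at most $C(1+rt)\leq C(1+r^2t^2)b_k^3$. Therefore
\begin{equation}\label{eq:near}
\Big|\Psi-\sum_kP_k\Big|\leq C(1+r^2t^2)^4\|\eta\|^3,\qquad0\leq t\leq t_0.
\end{equation}
Since $|e^{izt}|\leq e^{-rt/4}$, estimates \eqref{eq:far} and \eqref{eq:near}
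yield
\[
\Big|\Lap\Psi-\sum_k\Lap P_k\Big|\leq C\|\eta\|^3+Ce^{-cr}(1+\|u\|^2).
\]

On the other hand, \eqref{eq:laplace} and Proposition \ref{prop:exp} give
\begin{align*}
\Lap P_k&=m_{\tr_k}-m_{\rho_k}+u_k/z-\tfrac12\Lap\big((\widetilde g_k-1)^2\big),\\
E_{\rho_k}/z&=m_{\tr_k}-m_{\rho_k}+u_k/z+zm_{\tr_k}m_{\tr_k}'+O(\eta_k^3).
\end{align*}
Thus $E_{\rho_k}/z-\Lap P_k=\frac12Q_{\tr_k}+O(\eta_k^3)$. Sum over $k$ and
use the second identity in \eqref{eq:both}.
\end{proof}

The next lemma shows that, under \eqref{eq:both}, one tail controls the other.

\begin{lem}\label{lem:transfer}
If $\|\rho_k((-\infty,-r))\|=o(r^{-3/2})$, then
$\|\rho_k(\{|x|>r\})\|=o(r^{-3/2})$.
\end{lem}

\begin{proof}
For large $r$, take $u_k=a_r(\rho_k)$, so that $\tr_k=\rho_k^{[r]}$, and put
$T_k=d_r(\rho_k)$. Tightness, Lemma \ref{lem:basic} and \eqref{eq:centered}
show that
\[
\sup_k|u_k|=o(r),\qquad\|u\|\leq Cr,\qquad
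\eta_k\leq CT_k,\qquad T_k\leq CT_{\rho_k}(r)\leq Cd_k .
\]
In particular, $\|T\|\to0$ by dominated convergence. With $\varepsilon$ as in
Lemma \ref{lem:kernel}, let $p_k=\rho_k((-\infty,-\varepsilon r/2))$. Then
$\tr_k((-\infty,-\varepsilon r))\leq p_k$ for large $r$, and parts (1) and (2)
of that lemma imply
\[
\Re Q_{\tr_k}(re^{11\pi i/12})\geq cT_k^2-CT_kp_k .
\]
Lemma \ref{lem:identity} now gives
\[
c\|T\|^2\leq C\|T\|\,\|p\|+C\|T\|^3+Cr^2e^{-cr}.
\]
The cubic term can be absorbed on the left, and hence $\|T\|=o(r^{-3/2})$.
Finally, $\rho_k(\{|x|>2r\})\leq\tr_k(\{|x|>r\})\leq2T_k$.
\end{proof}

\begin{lem}\label{lem:rigid}
If $\|\rho_k(\{|x|>r\})\|=o(r^{-3/2})$, then $\rho_k=\delta_0$ for every $k$.
\end{lem}

\begin{proof}
Write $q_k(s)=\rho_k(\{|x|>s\})$. This time let $u_k$ be the mean of $\rho_k$.
Since $\rho_k$ is centered,
\[
|u_k|=\Big|\int(x-\arctan x)\,d\rho_k\Big|\leq Cd_k+\int_1^\infty q_k(s)\,ds,
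\]
and $\|u\|<\infty$ by Minkowski's inequality. Define
\[
\omega_k(y)=\int\min\Big(\frac{x^2}{y^2},\frac{|x|}{y}\Big)\,d\tr_k(x).
\]
With $s_0=2+2\sup_k|u_k|$, integration by parts gives
\[
\omega_k(y)\leq\frac{C(d_k+u_k^2)}{y^2}
+2\int_{s_0}^\infty\min\Big(\frac{s}{y^2},\frac1y\Big)q_k(s/2)\,ds.
\]
Another application of Minkowski's inequality shows that
\begin{equation}\label{eq:omega}
\|\omega(y)\|=o(y^{-3/2}),\qquad y\to\infty.
\end{equation}
Because $\tr_k$ has mean zero, we have
$m_{\tr_k}(z)=\int x^2z^{-1}(z-x)^{-1}d\tr_k$, and so
$T_{\tr_k}(y)\leq\eta_{\tr_k}(y)\leq\omega_k(y)$. Lemma \ref{lem:identity}
therefore yields
\begin{equation}\label{eq:small}
\Big|\sum_kQ_{\tr_k}(iy)\Big|\leq Cy^{-9/2}\quad\text{for large }y.
\end{equation}

Let $\Pi=\sum_k\tr_k\otimes\tr_k$ and
$V_k(R)=\int_{|x|\leq R}x^2d\tr_k\leq R^2\omega_k(R)$. Fix a large $R$, let
$Y>R$, and put $B=[-Y,Y]^2$. Apply Lemma \ref{lem:kernel}(3), and split the
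integral defining $W_R$ at $y=Y$. Writing $K$ for $K(s,x;iy)$, we find
\begin{align*}
\frac{\|V(R)\|^2}{10R}\leq\int_BW_R\,d\Pi
\leq{}&\int_R^Yy^2\Big|\sum_kQ_{\tr_k}(iy)\Big|\,dy
+\int_R^Yy^2\int_{B^c}|K|\,d\Pi\,dy\\
&+\int_Y^\infty y^2\int_B|K|\,d\Pi\,dy.
\end{align*}
The first term is at most $CR^{-3/2}$ by \eqref{eq:small}. To bound the
others, use Lemma \ref{lem:kernel}(1) and
$\tr_k(\{|x|>Y\})\leq\omega_k(Y)$. The second term is at most
\[
C\|\omega(Y)\|\int_R^Yy^2\|\omega(y)\|\,dy,
\]
and the third is at most $C\|V(Y)\|^2/Y\leq CY^3\|\omega(Y)\|^2$. Both tend to
zero as $Y\to\infty$, by \eqref{eq:omega}. Consequently
$\|V(R)\|^2\leq CR^{-1/2}$. Each $V_k$ is nondecreasing, so it vanishes
identically. Thus $\rho_k$ is a point mass and, being centered, it equals
$\delta_0$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\gamma\in\R$, and let $\sigma$ be a finite positive measure satisfying
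\eqref{eq:tail}. For an arbitrary array $\{\mu_{nk}\}\subset\mathcal{M}$ and
arbitrary real numbers $c_n$, any two of the following statements imply the
third:
\begin{enumerate}
\item $\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_n}\boxplus\delta_{c_n}$ converges
weakly to $\nu_\boxplus^{\gamma,\sigma}$;
\item $\mu_{n1}*\cdots*\mu_{nk_n}*\delta_{c_n}$ converges weakly to
$\nu_*^{\gamma,\sigma}$;
\item the centered array $\{\mb_{nk}\}$ is infinitesimal.
\end{enumerate}
In particular, (1) and (2) hold together if and only if $\max_kd_{nk}\to0$,
$\gamma_n\to\gamma$, and $\sigma_n\to\sigma$ weakly.
\end{thm}

\begin{proof}
Under (3), the array has the profile $\rho_k=\delta_0$, for which
$e_{\rho_k}=1$ and $E_{\rho_k}=0$. Theorem \ref{thm:general} then shows that
each of (1) and (2) is equivalent to $(\gamma_n,\sigma_n)\to(\gamma,\sigma)$.
It remains to deduce (3) from (1) and (2). Reflecting all measures if
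necessary, we assume that $\sigma((-\infty,-r))=o(r^{-3/2})$.

Order each row by decreasing $d_{nk}$. By Proposition \ref{prop:tight}, every
subsequence has a further subsequence along which the array has a profile
$\{\rho_k\}$ and $(\gamma_n,\sigma_n)$ converges to some $(\gamma',\sigma')$.
It suffices to prove that $\rho_1=\delta_0$, since then
$\max_kd_{nk}=d_{n1}\to0$ along that subsequence. By \eqref{eq:limits} and
\eqref{eq:laplace}, the identities \eqref{eq:both} hold with
$\Psi=\psi^{\gamma,\sigma}-\psi^{\gamma',\sigma'}$. In view of Lemmas
\ref{lem:transfer} and \ref{lem:rigid}, we only need to show that
\begin{equation}\label{eq:left}
\sum_k\rho_k((-\infty,-r))=o(r^{-3/2}).
\end{equation}

Take independent random variables $X_{nk}$ with laws $\mb_{nk}$. Let
$S_n=c_n+\sum_k(a_{nk}+X_{nk})$, which has law $\mu_n$. The variables
$S_n-X_{nk}$ form a tight family, so there is $A$ such that
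$P(S_n-X_{nk}\leq A)\geq3/4$ for all $n,k$. Tightness of $\{\sigma_n\}$ shows
that $\sum_kP(X_{nk}<-r)\leq1/4$ for all $n$ when $r$ is large. For fixed $n$,
the events
\[
\{X_{nk}<-r\}\cap\{X_{nj}\geq-r\text{ for all }j\neq k\}
\cap\{S_n-X_{nk}\leq A\}
\]
are disjoint and contained in $\{S_n\leq A-r\}$. By independence, the $k$th
event has probability at least $P(X_{nk}<-r)/2$. Summing over $k$ and passing
to the limit, we obtain
\[
\sum_k\rho_k((-\infty,-r))\leq2\nu_*^{\gamma,\sigma}((-\infty,A-r]).
\]

Now $\nu_*^{\gamma,\sigma}$ is the law of $Z_0+Z_1-\sum_{j=1}^N\xi_j$. Here
$Z_0$ has moments of all orders, $Z_1\geq0$, $N$ is a Poisson variable, and the
$\xi_j$ are independent copies of a positive variable $\xi$, independent of
$N$, with $P(\xi>r)=o(r^{-3/2})$. The bounded function $h(r)=r^{3/2}P(\xi>r)$
tends to zero at infinity, and a union bound gives
\[
r^{3/2}P\Big(\sum_{j=1}^N\xi_j>r\Big)
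\leq\sum_{l\geq1}P(N=l)\,l^{5/2}h(r/l)\longrightarrow0.
\]
So the left tail of $\nu_*^{\gamma,\sigma}$ is $o(r^{-3/2})$, and
\eqref{eq:left} follows.
\end{proof}

\section{Sharpness of the Tail Condition}

We will construct nondegenerate measures $\rho_j=\nu_*^{\gamma_j,\sigma_j}$
such that $\sum_j(\phi_{\rho_j}-\phi^{\gamma_j,\sigma_j})=0$. To leading
order, each term is quadratic in the exponent $\psi^{\gamma_j,\sigma_j}$.
Hence the leading terms cancel for two exponents of the form
$e^{\pm i\pi/4}\chi$, and $3/2$ is the largest $\alpha$ for which
$-e^{\pm i\pi/4}t^\alpha$ is a stable exponent. The remaining error is removed
by a rapidly convergent iteration on shrinking domains, as in
Kolmogorov--Arnold--Moser theory.

Throughout this section $\pi/8\leq\theta-\kappa<\theta\leq\pi/4$. We write
$A\lesssim B$ for $A\leq C\kappa^{-C}B$, and we call a number \emph{small} if
it is at most $C^{-1}\kappa^C$ for a sufficiently large absolute $C$. Consider
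the sectors
\[
S_\theta=\{t\neq0:|\arg t|<\theta\},\qquad
S_\theta^*=\{z\neq0:|\arg(-iz)|<\pi/2+\theta\}.
\]
For $p\in\{3/2,5/3\}$, let $X_\theta^p$ be the space of analytic functions
$\chi$ on $S_\theta$ for which there are $N\geq0$ and $b\in\mathbb{C}$ with
\[
|b|\leq N,\qquad|\chi(t)|\leq N|t|^p\ \ (|t|\leq1),\qquad
|\chi(t)-bt|\leq N\ \ (|t|\geq1).
\]
Let $Y_\theta$ be the space of analytic functions $f$ on $S_\theta^*$ such that
$|f(z)|\leq N\min(1,|z|^{-9/2})$ for some $N$. In each case the norm is the
least admissible $N$.

Let $h$ be analytic on $S_\theta$. For $z\in S^*_{\theta-\kappa/2}$, we can
choose a ray in $S_\theta$ on which $|e^{izt}|\leq e^{-\kappa|z||t|/8}$.
Rotating the path of integration to this ray continues $\Lap h$ analytically,
and shows that, for $0\leq p\leq5$,
\begin{equation}\label{eq:rotate}
|h(t)|\leq|t|^p\quad\Longrightarrow\quad|\Lap h(z)|\lesssim|z|^{-p},
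\qquad z\in S^*_{\theta-\kappa/2}.
\end{equation}
For $|z|\geq1/2$, the same conclusion holds if $|h(t)|\leq|t|^pe^{2N|t|}$ with
$N$ small.

Given $\chi\in X_\theta^{3/2}$ of small norm, put $m=\Lap(e^\chi-1)$. With the
notation of Lemma \ref{lem:inv}, define $D_\chi=m^\sharp-\Lap\chi$ near
$i\infty$. If $\chi=\psi^{\gamma,\sigma}$ on $[0,\infty)$ and
$\rho=\nu_*^{\gamma,\sigma}$, then \eqref{eq:laplace} gives
\begin{equation}\label{eq:defect}
zD_\chi(z)=\phi_\rho(z)-\phi^{\gamma,\sigma}(z).
\end{equation}

\begin{lem}\label{lem:cubic}
If $\chi\in X_\theta^{3/2}$ has small norm $N$, then $D_\chi$ continues
analytically to $S^*_{\theta-\kappa}$, and
$\|D_\chi-\frac12Q(\chi,\chi)\|_{Y_{\theta-\kappa}}\lesssim N^3$.
\end{lem}

\begin{proof}
We have $|\chi(t)|\leq2N\min(|t|,|t|^{3/2})$ on $S_\theta$. For
$z\in S^*_{\theta-\kappa/2}$ with $|z|\geq1/2$, put $\eta=N|z|^{-3/2}$.
Taylor's formula for the exponential and the version of \eqref{eq:rotate} with
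exponential growth give
\[
|m|+|\Lap\chi|\lesssim\eta,\qquad|m-\Lap\chi|\lesssim\eta^2,\qquad
|m-\Lap\chi-\tfrac12\Lap(\chi^2)|\lesssim\eta^3.
\]
Apply Lemma \ref{lem:inv} and Cauchy's estimates on disks of radius
$\kappa|z|/8$. For $z\in S^*_{\theta-\kappa}$ with $|z|\geq1$, we obtain
\[
\big|m^\sharp-\Lap\chi-\tfrac12\Lap(\chi^2)-z\Lap\chi\cdot(\Lap\chi)'\big|
\lesssim\eta^3.
\]
This is the required bound for $|z|\geq1$.

Next, $\chi_0=\chi-bt$ is bounded by $2N$ on $S_\theta$. The same argument,
with $\eta=N$, defines $D_{\chi_0}$ on all of $S^*_{\theta-\kappa}$ and gives
$|D_{\chi_0}-\frac12Q(\chi_0,\chi_0)|\lesssim N^3$ there. It remains to see
that the linear term has no effect. With $m_0=\Lap(e^{\chi_0}-1)$, we have
\[
\frac{1+m(w)}{w}=\frac{1+m_0(w-ib)}{w-ib}.
\]
So the solutions $w$ in Lemma \ref{lem:inv} for $m$ and for $m_0$ differ by
$ib$ when $z$ is near $i\infty$. Thus
$m^\sharp-m_0^\sharp=ib/z=\Lap(bt)$, and $D_\chi=D_{\chi_0}$. Differentiation
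under the integral sign shows that $Q(t,g)=0$ for every $g$, so that
$Q(\chi,\chi)=Q(\chi_0,\chi_0)$ as well.
\end{proof}

Let $L(s)=\max(1-s^{-1/6},0)$ for $s>0$, and define
\[
\chi_*(t)=-\int_0^\infty(e^{-st}-1+st)\,s^{-5/2}L(s)\,ds.
\]
Since $L=0$ on $(0,1]$, and $|e^{-w}-1+w|\leq C\min(|w|,|w|^2)$ for
$\Re w\geq0$, we have $\chi_*\in X^{3/2}_{\pi/4}$. Put $\zeta=e^{i\pi/4}$.

\begin{lem}\label{lem:levy}
There is an absolute constant $C_0$ with the following property. Let
$\varepsilon>0$, let $\|h\|_{X_\theta^{5/3}}\leq\varepsilon/C_0$, and set
$\chi=\zeta^{\pm1}(\varepsilon\chi_*+h)$. Then
$\|\chi\|_{X_\theta^{3/2}}\leq C\varepsilon$, and $\chi=\psi^{\gamma,\sigma}$
on $[0,\infty)$ for some $\gamma\in\R$ and some nonzero positive measure
$\sigma\leq C\varepsilon(1+|x|)^{-5/2}dx$.
\end{lem}

\begin{proof}
The norm estimate is clear. For $g\in X_\theta^{3/2}$, Cauchy's estimates show
that $g''$ is integrable on $(0,\infty)$. Put
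\[
\ell_g(x)=-\frac1\pi\Re\int_0^\infty e^{itx}g''(t)\,dt .
\]
For $|\arg t|\leq\pi/16$ we have
$|h''(t)|\leq C\|h\|\min(|t|^{-1/3},|t|^{-2})$. Rotating the path through the
angle $\pi/16$, in the direction given by the sign of $x$, we obtain
\begin{equation}\label{eq:pert}
|\ell_{\zeta^{\pm1}h}(x)|\leq C\|h\|(1+|x|)^{-2/3}.
\end{equation}

A direct calculation gives $\ell_{\zeta^{\pm1}\chi_*}(x)=J(\pm x)/(\pi\sqrt2)$,
where
\[
J(x)=\int_0^\infty s^{-1/2}L(s)\frac{s-x}{s^2+x^2}\,ds.
\]
This function is continuous, $J(0)>0$, $|J(x)|\leq C(1+|x|)^{-1/2}$, and
$J(-x)\geq J(x)$ for $x>0$. For $x>0$, the substitution $s\mapsto x^2/s$ on
$(0,x)$ yields
\[
J(x)=\int_x^\infty s^{-1/2}\big[L(s)-L(x^2/s)\big]\frac{s-x}{s^2+x^2}\,ds>0,
\]
because $L$ is nondecreasing and nonconstant. If $x\geq4$ and
$2x\leq s\leq4x$, the bracket is at least $(x/2)^{-1/6}-(2x)^{-1/6}$. It
follows that $J(x)\geq c(1+|x|)^{-2/3}$ on $\R$. Together with
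\eqref{eq:pert}, this gives $0<\ell_\chi(x)\leq C\varepsilon(1+|x|)^{-1/2}$
when $C_0$ is large enough.

Extend $\chi$ to $\R$ by $\chi(-t)=\overline{\chi(t)}$. The functions $\chi$
and
\[
t\mapsto\int(e^{-itx}-1+itx)\,x^{-2}\ell_\chi(x)\,dx
\]
are both of class $C^1$, and both vanish at zero together with their
derivatives. By Fourier inversion they have the same second derivative in the
sense of distributions. They are therefore equal, and we can take
$d\sigma=\ell_\chi(x)(1+x^2)^{-1}dx$ and $\gamma=-\int x\,d\sigma$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\|f\|_{Y_\theta}\leq N$, where $N>0$ is small. Then there are functions
$\chi_1,\dots,\chi_8$ of the form described in Lemma \ref{lem:levy}, on the
sector $S_{\theta-\kappa/2}$ and with $\varepsilon\lesssim N^{1/2}$, such that
\[
\Big\|f+\sum_{j=1}^8D_{\chi_j}\Big\|_{Y_{\theta-\kappa}}\lesssim N^{3/2}.
\]
\end{lem}

\begin{proof}
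Put $\theta'=\theta-\kappa/2$. For $t\in S_{\theta'}$, define
\[
g(t)=\frac1{2\pi i}\int e^{yt}f(iy)\,\frac{dy}{y}.
\]
The path is oriented upward. It consists of the arc $|y|=1/|t|$,
$|\arg y|\leq\pi/2+\theta-\kappa/4$, and the two rays leading from its
endpoints away from the origin. This is the usual Laplace inversion formula,
so $g$ is analytic and $\Lap g=f$. On the path we have
$|f(iy)|\leq N\min(1,|t|^{9/2})$, and on the rays
$|e^{yt}|\leq e^{-c\kappa|yt|}$. Hence $|g(t)|\lesssim N\min(1,|t|^{9/2})$.

Define
\[
u(t)=\frac{t^{8/3}}{(1+t)^{5/3}},\qquad
I(t)=\int_0^t\frac{g(s)}{u(s)^2}\,ds,\qquad v=uI.
\]
Then $uv'-u'v=g$. The integrand defining $I$ is
$\lesssim N\min(|s|^{-5/6},|s|^{-2})$. Therefore $|I(t)|\lesssim N|t|^{1/6}$
for $|t|\leq1$, and $|I(t)-I_\infty|\lesssim N/|t|$ for $|t|\geq1$, where
$I_\infty$ is a constant with $|I_\infty|\lesssim N$. At infinity, $u-t$ and
$u'$ are bounded. Using $v'=u'I+g/u$, we conclude that $u$ and $u'$ have norm
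at most $C$ in $X_{\theta'}^{5/3}$, while $v$ and $v'$ have norm $\lesssim N$.

Integration by parts gives $\Lap(u')=-iz\Lap u$ and $\Lap(v')=-iz\Lap v$. Thus
$\Lap u\cdot\Lap(v')=\Lap(u')\cdot\Lap v$, and
\[
Q(u,v')-Q(u',v)=\Lap(uv'-u'v)=f.
\]
After multiplying these four functions by scalars, we can write
\[
-f=4iQ(p_1,q_1)+4iQ(p_2,q_2),
\]
where $p_l$ and $q_l$ have norm $\lesssim N^{1/2}$ in $X_{\theta'}^{5/3}$.
Choose $\varepsilon\lesssim N^{1/2}$ so that Lemma \ref{lem:levy} applies to
the eight functions
\[
\zeta\big(\varepsilon\chi_*\pm(p_l+q_l)\big),\qquad
\zeta^{-1}\big(\varepsilon\chi_*\pm(p_l-q_l)\big),\qquad l=1,2,
\]
and call them $\chi_1,\dots,\chi_8$. Since $\zeta^{\pm2}=\pm i$,
\[
\frac12\sum_{j=1}^8Q(\chi_j,\chi_j)
=i\sum_{l=1}^2\big[Q(p_l+q_l,p_l+q_l)-Q(p_l-q_l,p_l-q_l)\big]=-f.
\]
The result follows from Lemma \ref{lem:cubic}, applied with $\theta'$ and
$\kappa/2$.
\end{proof}

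\begin{thm}\label{thm:sharp}
Let $\gamma\in\R$, and let $\sigma$ be a finite measure such that
$\sigma\geq\delta(1+|x|)^{-5/2}dx$ on $\R$ for some $\delta>0$. Then there is
an array, with $c_n=0$, such that $\mu_n=\nu_*^{\gamma,\sigma}$ for all $n$,
$\nu_n\to\nu_\boxplus^{\gamma,\sigma}$ weakly, and $\mu_{n1}$ is a
nondegenerate measure independent of $n$.
\end{thm}

\begin{proof}
For $n\geq0$, set $\kappa_n=2^{-n}\pi/16$ and
$\theta_n=\pi/4-\sum_{j=0}^n\kappa_j>\pi/8$. Start with
$\chi_1=\varepsilon\zeta\chi_*$ and $\chi_2=\varepsilon\zeta^{-1}\chi_*$, where
$\varepsilon>0$ will be chosen later. Their quadratic terms cancel, so Lemma
\ref{lem:cubic} shows that $f_0=D_{\chi_1}+D_{\chi_2}$ has norm at most
$N_0=C\varepsilon^3$ in $Y_{\theta_0}$.

By Lemmas \ref{lem:levy} and \ref{lem:step}, there is an absolute constant
$B\geq2$ with the following property. Suppose that $n\geq1$ and
$\|f_{n-1}\|_{Y_{\theta_{n-1}}}\leq N\leq B^{-n}$. Then we can adjoin eight
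exponents $\chi_j=\psi^{\gamma_j,\sigma_j}$, whose measures $\sigma_j$ add up
to at most $B^nN^{1/2}(1+|x|)^{-5/2}dx$, so that
\[
f_n=\sum_{j\leq8n+2}D_{\chi_j}\quad\text{satisfies}\quad
\|f_n\|_{Y_{\theta_n}}\leq B^nN^{3/2}.
\]
If $N_0\leq B^{-10}$, induction shows that the construction continues
indefinitely, with $\|f_n\|_{Y_{\theta_n}}\leq N_0B^{-4n}$. In particular,
$f_n\to0$ uniformly on $\mathbb{C}^+$. Moreover,
\[
\sum_{j\geq1}\sigma_j\leq
\Big(C\varepsilon+N_0^{1/2}\sum_{n\geq1}B^{2-n}\Big)(1+|x|)^{-5/2}dx\leq\sigma
\]
when $\varepsilon$ is small enough. Here $(\gamma_j,\sigma_j)$ denotes the pair
belonging to $\chi_j$, rather than the pair attached to a row in Section 3.

Put $\rho_j=\nu_*^{\gamma_j,\sigma_j}$, and let
\[
\gamma^{(n)}=\gamma-\sum_{j\leq8n+2}\gamma_j,\qquad
\sigma^{(n)}=\sigma-\sum_{j\leq8n+2}\sigma_j\geq0.
\]
The $n$th row of the array consists of $\rho_1,\dots,\rho_{8n+2}$, followed by
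$l_n$ copies of the $l_n$th classical convolution root of
$\nu_*^{\gamma^{(n)},\sigma^{(n)}}$. Then $\mu_n=\nu_*^{\gamma,\sigma}$, and
$\mu_{n1}=\rho_1$ is nondegenerate. By \eqref{eq:BP} and Theorem
\ref{thm:cont}(3), we can take $l_n$ so large that $\nu_n$ is within L\'evy
distance $1/n$ of
\[
\lambda_n=\rho_1\boxplus\cdots\boxplus\rho_{8n+2}\boxplus
\nu_\boxplus^{\gamma^{(n)},\sigma^{(n)}}.
\]
Proposition \ref{prop:tight} shows that $\{\nu_n\}$ is tight, and hence so is
$\{\lambda_n\}$. By \eqref{eq:defect} and analytic continuation,
$\phi_{\lambda_n}(z)=\phi^{\gamma,\sigma}(z)+zf_n(z)$ on every truncated cone
where $\phi_{\lambda_n}$ is defined. Thus every cluster point of
$\{\lambda_n\}$ has Voiculescu transform $\phi^{\gamma,\sigma}$, and
$\nu_n\to\nu_\boxplus^{\gamma,\sigma}$.
\end{proof}

The measure $\delta(1+|x|)^{-5/2}dx$ shows that $o$ cannot be replaced by $O$
in \eqref{eq:tail}, even if the bound is imposed on both tails and with an
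arbitrarily small constant. For a stable law of index $\alpha<2$, the density
of $\sigma$ is $b_\pm|x|^{1-\alpha}/(1+x^2)$ on the two half-lines. So
infinitesimality is necessary if $\alpha>3/2$ or $b_+b_-=0$, and it is not
necessary if $1\leq\alpha\leq3/2$ and $b_+b_->0$. Our results do not decide
the question for measures $\sigma$ which satisfy neither \eqref{eq:tail} nor
the hypothesis of Theorem \ref{thm:sharp}, such as the two-sided stable laws
with $\alpha<1$.

\end{document}
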